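# Sharp Embedding Dimension for the N-Gram Graph Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram graph represents a graph by multiplying vertex embeddings along walks and adding up the products. Liu, Demirel and Liang proved that with random sign embeddings of $K$ attribute values, dimension $O(ns^3\log K)$ suffices to recover $s$-sparse statistics of walks of length $n$. General results on orthonormal systems make the bound nearly linear in $s$, but they multiply $ns\log(eK/n)$ by at least one factor $\log s$. This paper shows that the loss is only additive. Dimension
$$O\big(ns\,(\log(eK/n)+\min\{n,\log s\})\big)$$
gives the restricted isometry property, and hence stable recovery for all graphs at once. The constant is absolute, so the walk length may grow freely. For $K\ge 2n$ and $s\le 2^{n/3-1}$ we prove a matching lower bound: below this order, two graphs with different $s$-sparse statistics typically receive the same embedding.

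## 1 Introduction

Predicting the properties of a molecule usually begins by turning its graph into a vector. An unsupervised representation is computed before the task is known, so it should retain as much as possible about every graph that may appear later. It should also be short.

The N-gram graph of Liu, Demirel and Liang [18] comes with a guarantee of this kind. Its output is a linear compression of the counts of attribute values along walks. Their main theorem recovers $s$-sparse counts when the embedding dimension is $r=\Omega(ns^3\log K)$, where $n$ is the walk length and $K$ is the number of attribute values. The proof draws the vertex embeddings as random signs and uses the restricted isometry property (RIP) of the resulting compression matrix.

This matrix is far from having independent entries. Each row lists the monomials of degree at most $n$ in only $K$ random signs. An unstructured matrix with the same number of columns needs just $O(ns\log(eK/n))$ rows. *How much larger must the dimension be because the embedding is built from products?*

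We prove that an additional $O(ns\min\{n,\log s\})$ coordinates always suffice. We also prove that the resulting order is necessary for sign embeddings when $K\ge2n$ and $s\le 2^{n/3-1}$. In that range the required dimension is therefore $\Theta(ns\log(Ks/n))$. Table 1 compares the bounds.

| Analysis | Dimension $r$, up to constants |
|---|---|
| Liu, Demirel and Liang [18] | $ns^3\log K$ |
| Bounded orthonormal systems [7, 14] | $ns\,\log(eK/n)\cdot\log^2(2s)$ |
| Entropic descent [8], read as in Appendix A | $ns\,\log(eK/n)\cdot\log(2s)$ |
| **Theorem 1** | $ns\,(\log(eK/n)+\min\{n,\log s\})$ |
| **Theorem 3** (necessary if $K\ge 2n$, $s\le 2^{n/3-1}$) | $ns\,(\log(eK/n)+\log s)$ |

*Table 1: Dimension for recovering all $s$-sparse statistics with one draw of the sign embeddings.*

**Related Work.** The closest result is due to Burstein, Iosevich and Krause [8]. They show that $O(s\log(2s)\log(2eN/s))$ random rows of a flat orthogonal matrix of order $N$ have the RIP, improving on Haviv and Regev [14]. We use their idea of keeping one predictor across all amplitude levels and charging its corrections to a single potential. Błasiok et al. [5] showed that the factor $\log s$ is needed for the full Walsh matrix, and our lower bound adapts their subspace argument. Removing that factor therefore requires using the low degree of the monomials. Appendix A discusses further work.

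## 2 Preliminaries

**Attributed Graphs.** Each vertex has $S$ discrete attributes. Attribute $j\in\{0,\dots,S-1\}$ has $k_j$ possible values, and $K=\sum_j k_j$. The vector $h_i\in\{0,1\}^K$ stacks the one-hot encodings of the attributes of vertex $i$. The length of a walk is its number of vertices.

**Low-Degree Monomials.** Let $\mathcal I$ be the family of subsets of $[K]$ of size at most $n$, where $n\ge1$, and let $N=|\mathcal I|$. For $n\le K$ we have $\log N=\Theta(n\log(eK/n))$. For $x\in\{\pm1\}^K$ and $z\in\mathbb R^{\mathcal I}$, write
$$\chi_\alpha(x)=\prod_{v\in\alpha}x_v,\qquad p_z(x)=\sum_{\alpha\in\mathcal I}z_\alpha\chi_\alpha(x).$$
The $\chi_\alpha$ are orthonormal under the uniform distribution. A matrix $A$ is $(s,\epsilon)$-RIP if $\big|\|Az\|_2^2-1\big|\le\epsilon$ for every $s$-sparse unit vector $z$.

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line.

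## 3 N-gram Graph Representation

### 3.1 Vertex Embedding

Vertex $i$ is embedded as $f_i=Wh_i\in\mathbb R^r$. We study the prior from the proof in [18], without its scaling factor, and call it the *sign prior*:
$$W=\operatorname{diag}(U^0,\dots,U^{S-1}),\qquad U^j\in\{\pm1\}^{r_j\times k_j},\qquad \sum_jr_j=r.$$
All entries of the blocks are independent uniform signs.

### 3.2 Graph Embedding

With $\odot$ denoting the coordinatewise product, the representation is
$$f_{(n)}=\sum_{\gamma:\text{ walk of length }n}\ \bigodot_{i\in\gamma}f_i,\qquad f_G=[f_{(1)};\dots;f_{(T)}].$$

## 4 Theoretical Analysis

We state the results here and prove them in Appendix B. The analysis in [18] discards walks with repeated attribute values. Our upper bounds hold whether or not these walks are kept, provided the embedding and the statistics use the same walks.

**Representation Power.** We first specify the statistics to be recovered.

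**Definition 1.** For a walk $\gamma$ of length $n$, let $\alpha_j(\gamma)$ be the set of values of attribute $j$ that occur an odd number of times on $\gamma$. Let $c^{(j)}_{(n)}$ be the histogram of $\alpha_j(\gamma)$ over the walks. The vector $c_{(n)}$ stacks these histograms over $j$, and $c_{[T]}$ stacks $c_{(1)},\dots,c_{(T)}$.

When no value repeats, $c_{(n)}$ is the bag-of-$n$-cooccurrences vector of [18]. If $x$ is a row of $U^j$, the corresponding coordinate of $f_{(n)}$ is $\sum_\alpha c^{(j)}_{(n)}(\alpha)\chi_\alpha(x)$. Thus $f_{(n)}=T_{(n)}c_{(n)}$ for a block diagonal matrix $T_{(n)}$ that depends only on $W$.

**Theorem 1.** *Let $n\le K$, and let $s_{n,0},\dots,s_{n,S-1}$ be positive integers with sum $s_n$. Suppose*
$$r\ \ge\ C\,n\,s_n\Big(\log\frac{eK}{n}+\min\{n,\log s_n\}\Big),$$
*and draw $W$ from the sign prior with $r_j\ge\lfloor rs_{n,j}/s_n\rfloor$. With probability at least $1-S\exp(-cr/s_n)$, the following hold simultaneously for all graphs.*

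1. *If each $c^{(j)}_{(n)}$ is $s_{n,j}$-sparse, then $c_{(n)}$ is the unique solution of the linear program $\min\{\|z\|_1:T_{(n)}z=f_{(n)}\}$.*
2. *In general, if block $j$ of $f_{(n)}$ is known up to Euclidean error $\zeta\sqrt{r_j}$, then $\ell_1$-minimization with this tolerance returns $\hat c$ with*
$$\|\hat c-c^{(j)}_{(n)}\|_2\le C\zeta+Cs_{n,j}^{-1/2}\min_{\|z\|_0\le s_{n,j}}\|c^{(j)}_{(n)}-z\|_1 .$$

In the range covered by Theorem 1 of [18], this also improves its failure probability $O(S\exp(-(r/S)^{1/3}))$. The result follows from a finer estimate for a single block.

**Theorem 2.** *Let $1\le s\le N$ and $0<\epsilon\le1/2$. Let $x_1,\dots,x_r$ be independent and uniform in $\{\pm1\}^K$. If*
$$r\ \ge\ C\epsilon^{-5}\Big(s\log N+n\,s^{1-\frac1{2n}}\log(2s)\Big),$$
*then the matrix $r^{-1/2}(\chi_\alpha(x_i))_{i\le r,\,\alpha\in\mathcal I}$ is $(s,\epsilon)$-RIP with probability at least $1-\exp(-c\epsilon^2r/s)$.*

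For $n\le K$, the first term dominates up to a constant in each of the cases $s\le(K/n)^{O(1)}$, $K\ge n2^n$, and $s\ge n^{2n}$. For $s\ge2$, any $(s,1/4)$-RIP matrix with $N$ columns has $\Omega(s\log(eN/s))$ rows [12]. So in these cases, and for $2\le s\le\sqrt N$, the product structure costs only a constant factor over the best possible matrix.

The second term cannot be dropped in general, even if recovery may take unlimited time.

**Theorem 3.** *Let $S=1$, $K\ge2n$ and $1\le s\le2^{n/3-1}$. Discard walks with repeated values, as in [18]. If $r\le c\,ns\log(Ks/n)$, then with probability at least $1-2^{-n/6-1}$ under the sign prior, there are two graphs with different $s$-sparse statistics $c_{(n)}$ and the same embedding $f_{(n)}$.*

We briefly explain why the loss in Theorem 2 is additive. To control a sparse polynomial on a sample, one must describe where it is large. Naming one such point costs about $\log s$ bits, and this is the extra factor in [8].

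We first describe a square function of the polynomial. The monomials that contain an infrequent variable can be split into about $\log s$ small martingale differences. One named point then corrects the predictions for all of them, so its cost is shared. Only $O(n\log 2s)$ variables are frequent, and the monomials in these variables produce the additive term. Finally, the polynomial has Gaussian-type tails relative to its square function. Once that function is known, no further logarithm is lost.

**Prediction Power.** Because recovery is uniform over graphs, one draw of $W$ serves all tasks. Let $\ell_{\mathcal D}(g)$ be the risk of a predictor $g$ under a distribution $\mathcal D$ on labeled graphs.

**Theorem 4.** *Let $T\le K$, let $s^{(0)},\dots,s^{(S-1)}$ be positive integers with sum $s$, and let $r\ge CTs(\log(eK/T)+\min\{T,\log s\})$. Draw $W$ from the sign prior with $r_j\ge\lfloor rs^{(j)}/s\rfloor$. With probability at least $1-TS\exp(-cr/s)$, the following holds for every $\mathcal D$ under which each $c^{(j)}_{(n)}$, $n\le T$, is $s^{(j)}$-sparse. For every predictor $g_c$ on $c_{[T]}$ there is a predictor $g_f$ on $f_G$ with $\ell_{\mathcal D}(g_f)=\ell_{\mathcal D}(g_c)$.*

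## 5 Conclusion

With random sign embeddings, the N-gram graph preserves all sparse walk statistics in dimension $O(ns\log(eK/n))$ plus an additive term. The total is sharp for $K\ge2n$ and $s\le2^{n/3-1}$, and in the cases listed after Theorem 2. We do not determine the exact order for the remaining parameters, in particular for $s=N^{1-o(1)}$. The dependence on $\epsilon$ has not been optimized, and the proof is specific to the sign prior.

## A Related Work

Arora et al. [2] connected products of random word vectors with bounded orthonormal systems, which gives a dimension linear in $s$ up to several logarithms. The cubic bound in [18] comes from Kasiviswanathan and Rudelson [15], who treat the harder case in which a fixed linear map follows the product. Their introduction quotes the rate $s\log(K^n/s)$ for the plain product. The results cited there carry further logarithms, and Theorem 3 with $K=2n$ shows that this rate cannot hold with a constant independent of $n$. Demirel et al. [19] extend the compressed sensing view to weighted walks.

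The theorem of [8] is stated for square matrices. Applied literally to our setting, its ambient dimension is $2^K$. Table 1 credits it with the more favorable bound in which only the $N$ columns in use are counted. Its refinement of $\log N$ to $\log(2eN/s)$ changes the order only when $s=N^{1-o(1)}$.

Several other results give different guarantees. For one vector fixed before the matrix is drawn, $O(s\log N)$ random rows suffice [10], and $O(sn\log K)$ structured random queries allow fast decoding [1]. Theorem 3 separates this from uniform recovery. The small-ball method [16] gives uniform recovery without the RIP, but applying it through hypercontractivity produces constants exponential in $n$. Algebraic interpolation [4] uses only $2s$ evaluations, at points of exponentially growing size and in exact arithmetic.

Our proof uses several known devices: the $q$-norm predictor [13], sample compression [17], the budget shared across levels [8], the exponential supermartingale for symmetric increments [11], and the change of measure familiar from PAC-Bayesian bounds. The new steps are the splitting by variable frequency in Lemma 2, the joint description of the pieces in Lemma 5, and their use in Lemma 6.

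## B Complete Proofs for Theoretical Analysis

### B.1 Preliminary

Besides the inequalities of Hoeffding and Doob, we use three published results.

**Fact 1** ([9]). *Let $A$ be $(2s,1/4)$-RIP and let $\|y-Az\|_2\le\zeta$. Every minimizer $\hat z$ of $\|z'\|_1$ subject to $\|y-Az'\|_2\le\zeta$ satisfies $\|\hat z-z\|_2\le C\zeta+Cs^{-1/2}\min_{\|z'\|_0\le s}\|z-z'\|_1$.*

**Fact 2** (Talagrand's inequality, see [6]). *Let $Z=\sup_\phi|\sum_{i\le r}\phi(x_i)|$, where the $x_i$ are i.i.d. and $\phi$ ranges over a separable class of centered functions with $|\phi|\le a$ and variance at most $v$. Then $\Pr[Z>2\mathbb EZ+C(\sqrt{rvt}+at)]\le e^{-t}$ for all $t>0$.*

**Fact 3** (Smoothness of $\ell_q$, see [3]). *For $q\ge2$, the function $\Psi(\theta)=\frac12\|\theta\|_q^2$ satisfies $\Psi(\theta+\Delta)\le\Psi(\theta)+\langle\nabla\Psi(\theta),\Delta\rangle+\frac{q-1}2\|\Delta\|_q^2$.*

The first lemma is the usual analysis of the $q$-norm predictor, run on several polynomials in parallel. A *correction* is a pair $(y,u)\in\{\pm1\}^K\times\mathbb R^d$.

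**Lemma 1.** *Let $\emptyset\ne\mathcal J\subseteq\mathcal I$ and $L_{\mathcal J}=e^2\log(e|\mathcal J|)$. There is a deterministic rule, depending only on $\mathcal J$ and $d$, that maps a list of corrections to a function $\hat F:\{\pm1\}^K\to\mathbb R^d$ and has the following property. For all $z_1,\dots,z_d$ supported in $\mathcal J$, with $F=(p_{z_1},\dots,p_{z_d})$, and every list $(y_t,u_t)_t$,*
$$\sum_t\Big(2\langle F(y_t)-\hat F_t(y_t),u_t\rangle-\|u_t\|_2^2\Big)\le L_{\mathcal J}\sum_{l=1}^d\|z_l\|_1^2 .$$
*Here $\hat F_t$ is computed from the first $t-1$ corrections.*

*Proof.* Put $q=2+\log|\mathcal J|$, $L=L_{\mathcal J}=e^2(q-1)$ and $\chi(y)=(\chi_\alpha(y))_{\alpha\in\mathcal J}$. Then $\|\chi(y)\|_q^2\le e^2$. Keep vectors $\theta_1,\dots,\theta_d\in\mathbb R^{\mathcal J}$, initially zero, and predict $\hat F^{(l)}(y)=\langle\nabla\Psi(\theta_l),\chi(y)\rangle$. A correction $(y,u)$ adds $u^{(l)}\chi(y)/L$ to $\theta_l$.

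By Fact 3, this decreases $\Psi(\theta_l)-\langle z_l,\theta_l\rangle$ by at least
$$\frac1{2L}\Big(2\big(p_{z_l}(y)-\hat F^{(l)}(y)\big)u^{(l)}-(u^{(l)})^2\Big).$$
That quantity starts at zero and is always at least $\frac12\|\theta_l\|_\infty^2-\|z_l\|_1\|\theta_l\|_\infty\ge-\frac12\|z_l\|_1^2$. Sum over the corrections and over $l$. ∎

### B.2 Representation Power

We first prove Theorem 2. Set
$$b=\lceil\log_2(2s)\rceil,\qquad J=\lceil\log_2b\rceil,\qquad B=s\log N+ns^{1-\frac1{2n}}\log(2s).$$
We assume $r\ge\epsilon^{-5}B$ and obtain distortion $C\epsilon$. Rescaling $\epsilon$ then gives the theorem.

#### B.2.1 The Square Function

**Lemma 2.** *Let $\Gamma\subseteq\mathcal I$ with $|\Gamma|\le s$. There are sets $\emptyset=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_J=[K]$, with $|V_j|\le n2^j$ for $0\le j<J$, for which the families $\Gamma_j=\{\alpha\in\Gamma:\alpha\subseteq V_j\}$ have the following properties.*

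1. *For $0\le j\le J$, the family $\Gamma_j\setminus\Gamma_{j-1}$, called stage $j$, is partitioned into at most $2b$ pieces, each of size at most $4\cdot2^{-j}|\Gamma_j|$.*
2. *The pieces of all stages can be ordered as $P_1,\dots,P_d$ so that, for each $l$, some $\xi_l\subseteq[K]$ has odd intersection with every member of $P_l$ and even intersection with every member of $P_1,\dots,P_{l-1}$.*

*Proof.* For $j=J,\dots,1$, let $V_{j-1}$ consist of the $\min\{n2^{j-1},|V_j|\}$ variables of $V_j$ that occur in the most members of $\Gamma_j$. There are at most $n|\Gamma_j|$ occurrences in total. So each variable of $V_j\setminus V_{j-1}$ occurs in at most $D_j=2^{1-j}|\Gamma_j|$ members of $\Gamma_j$. This bound also holds, trivially, for $j=0$.

We remove pieces from stages $J,J-1,\dots,0$ in turn. Let $R\ne\emptyset$ be what remains of stage $j$. Each member of $R$ meets $V_j\setminus V_{j-1}$, so it has odd intersection with a uniformly random subset of $V_j\setminus V_{j-1}$ with probability $1/2$. Hence some such subset has odd intersection with at least $|R|/2$ members of $R$.

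Insert the variables of this subset one at a time into a set $\xi$, initially empty. Stop as soon as at least $\min\{D_j,|R|/2\}$ members of $R$ meet $\xi$ oddly, and remove those members as a piece. Each insertion changes their number by at most $D_j$, so the piece has size at most $2D_j$. The rest of $R$, and all of $\Gamma_{j-1}$, meet $\xi$ evenly.

At most $|\Gamma_j|/D_j=2^{j-1}\le b$ pieces of stage $j$ have size at least $D_j$. Every other piece removes at least half of $R$, which happens at most $b$ times. Reversing the order of removal gives property 2. ∎

Fix one such splitting for each $\Gamma$. A *target* is a pair $(\Gamma,z)$, where $|\Gamma|\le s$ and $z$ is a unit vector supported in $\Gamma$. For a target, let $p=p_z$, let $z_P$ be the restriction of $z$ to a piece $P$, and let $F_P=p_{z_P}$. Define
$$\sigma=\Big(1+\frac{p^2}{b}+\sum_PF_P^2\Big)^{1/2},\qquad \psi=\sigma^2\exp\Big(\frac{p^2}{16\sigma^2}\Big).$$
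From the definitions, Cauchy–Schwarz and orthonormality,
$$1\le\sigma^2\le3s,\qquad p^2\le b\sigma^2,\qquad \mathbb E\sigma^2\le3,\qquad \psi\ge\max\{\sigma^2,p^2/16\}.\tag{1}$$

**Lemma 3.** *Every target satisfies $\mathbb E\psi\le C$ under the uniform distribution.*

*Proof.* Let $Z_l=z_\emptyset+\sum_{i\le l}F_{P_i}$, so that $Z_d=p$. Flipping the variables in $\xi_l$ negates $F_{P_l}$ and preserves the earlier increments. Thus each increment is symmetric given the earlier ones. In particular $(Z_l)$ is a martingale, and $Z^*=\max_l|Z_l|$ satisfies $\mathbb E(Z^*)^2\le4$. Since $\cosh a\le e^{a^2/2}$, symmetry also shows that
$$\exp\Big(\lambda Z_l-\frac{\lambda^2}2\sum_{i\le l}F_{P_i}^2\Big)$$
is a supermartingale for every real $\lambda$.

Fix $t\in\{1,2,4,\dots\}$ and $u\ge0$. Let $\nu$ be the first $l\ge0$ with $|Z_l|\ge t$. If $\nu$ is finite and $\sigma\le2t$, then $|Z_\nu|\le3t$, because $|Z_0|\le1$ and each increment has size at most $\sigma$. Start the supermartingale at time $\nu$, with $\lambda=\pm u/(4t)$. Markov's inequality gives
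$$\Pr\big[|p|\ge(3+u)t,\ \sigma\le2t\big]\le2e^{-u^2/8}\Pr[Z^*\ge t].$$

Now consider the event $t\le\sigma<2t$. If $|p|<3t$, then $\psi\le e\sigma^2$. If $(3+u)t\le|p|<(4+u)t$ for an integer $u\ge0$, then $\psi\le4t^2e^{(4+u)^2/16}$. Therefore
$$\mathbb E\psi\le3e+8\sum_{u\ge0}e^{(4+u)^2/16-u^2/8}\sum_tt^2\Pr[Z^*\ge t].$$
The sum over $u$ converges, and the sum over $t$ is at most $\frac43\mathbb E(Z^*)^2$. ∎

#### B.2.2 Describing the Square Function

We will obtain the rows by thinning a larger sample. Let $M=\lceil(2s/\epsilon)^{C_1}\rceil$ for a large absolute constant $C_1$. Let $Y$ be a list of $Mr$ independent uniform points of the cube. Repeated points count as different entries of $Y$.

**Lemma 4.** *With probability at least $1-\epsilon/s$, every target satisfies*
$$\Big|\frac1M\sum_{y\in Y}p(y)^2-r\Big|\le\epsilon r,\qquad\frac1M\sum_{y\in Y}\psi(y)\le Cr.\tag{2}$$

*Proof.* By Hoeffding's inequality, the empirical Gram matrix of the $\chi_\alpha$ is entrywise within $\epsilon/s$ of the identity, except with probability $2N^2\exp(-Mr\epsilon^2/(2s^2))$. Since $\|z\|_1^2\le s$, this implies the first bound.

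For fixed $\Gamma$ and $y$, both $p(y)$ and $\sigma(y)$ are $C\sqrt s$-Lipschitz in $z$. On the convex region $\{1\le\sigma\le\sqrt{3s},\ |p|\le\sqrt b\,\sigma\}$, the function $\psi$ and its gradient in $(p,\sigma)$ are bounded by $(2s)^C$. It therefore suffices to prove the second bound on a net of $(2s)^{Cs}$ unit vectors for each of the at most $(N+1)^s$ families $\Gamma$. At each net point, the empirical mean of $\psi$ exceeds $\mathbb E\psi+1$ with probability at most $\exp(-Mr/(2s)^C)$.

Since $r\ge s\log N$, Lemma 3 and a union bound finish the proof when $C_1$ is large enough. ∎

A *level* is a power of two in $[1,\sqrt s]$. We repeatedly use that $\sum_{\tau\le t}\tau^2\le\frac43t^2$, where the sum is over levels.

**Lemma 5.** *Fix $Y$. For each level $\tau$ there is a countable set of messages with weights $\pi_\tau$ of total mass at most one. Each message specifies disjoint subsets $(Y_t)_{t\ge\tau}$ of $Y$, indexed by levels. For every target there are a partition $Y=\bigsqcup_\tau Y_\tau$ and messages $\omega_\tau$ specifying its cells $(Y_t)_{t\ge\tau}$ such that*
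$$\tau\le\sigma(y)\le10\tau\quad(y\in Y_\tau),\qquad\sum_\tau\tau^2\log\frac1{\pi_\tau(\omega_\tau)}\le C\epsilon^2r.\tag{3}$$

*Proof.* Collect the functions $F_P$ of stage $j$ into a vector $F^j$. Append $p/\sqrt b$ to $F^J$, and pad all these vectors with zeros to dimension $2b+1$. Then $\sigma=\|(1,F^0,\dots,F^J)\|_2$.

Let $A_j$ be the sum, over the coordinates of $F^j$, of the squared $\ell_1$ norms of their coefficient vectors. Let $w_j$ be the squared $\ell_2$ norm of $z$ on stage $j$, so $\sum_j w_j\le1$. By Lemma 2 and Cauchy–Schwarz,
$$\|F^j(y)\|_2^2\le A_j,\qquad A_j\le4\cdot2^{-j}|\Gamma_j|w_j\ \ (j<J),\qquad A_J\le5s/b.$$
For $j<J$, put $H_j=\sum_{j\le i<J}A_i$. Then
$$\sum_{j<J}2^jH_j\le\sum_{i<J}2^{i+1}A_i\le8s.\tag{4}$$

Let $\mathcal J_j=\{\alpha\in\mathcal I:\alpha\subseteq V_j\}$. For $j<J$ we have $|\Gamma_j|\le|\mathcal J_j|\le(e2^j)^n$. Together with $|\Gamma_j|\le s$, this gives
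$$L_{\mathcal J_j}\le Cn(j+1),\qquad|\Gamma_j|\le s^{1-\frac1{2n}}(e2^j)^{1/2}.\tag{5}$$
Set $a_j=1/(2j+2)$ for $j<J$ and $a_J=1/2$, so that $\sum_ja_j^2\le1$. Fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^{2b+1}$, consisting of at most $5^{2b+1}$ unit vectors.

*The messages.* An encoder knows the target. A decoder knows only $Y$ and the parameters. They go through the levels in decreasing order. Each symbol is assigned a probability that the decoder can compute from the earlier symbols, and its *cost* is the logarithm of the inverse of that probability. Round $\tau$ has two steps.

1. For each $j<J$, a bit of probability $\frac12$ says whether $\tau^2\le H_j$. If so, stage $j$ is *active*. When it first becomes active, the encoder writes $V_j$ as a union of $2^j$ members of $\mathcal I$, each of probability $1/N$. Both parties then start the predictor $\hat F^j$ of Lemma 1 on $\mathcal J_j$. Stage $J$ is always active, with $\mathcal J_J=\mathcal I$. Predictors are never reset.

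2. For each active $j$ and each $y\in Y$ in turn, consider the residual $\Delta=F^j(y)-\hat F^j(y)$. While $\|\Delta\|_2>a_j\tau$, the encoder sends a vector $v\in\mathcal N$ within $\frac12$ of $\Delta/\|\Delta\|_2$, and the correction $(y,a_j\tau v)$ is applied. The encoder then sends "stop", and the decoder records the current $\hat F^j(y)$. The symbol "stop" has probability $1-M^{-2}$, and each $v$ has probability $M^{-2}/|\mathcal N|$.

The message $\omega_\tau$ consists of rounds $t\ge\tau$. Its weight is the product of the probabilities of its symbols. Complete messages for a given $\tau$ form a prefix-free set, so their weights sum to at most one.

Each correction has $\langle\Delta,v\rangle\ge\frac78\|\Delta\|_2$, so it contributes at least $\frac34a_j^2\tau^2$ to the left side of Lemma 1. Hence all loops end, and the numbers $m_{j,\tau}$ of corrections satisfy
$$\sum_\tau\tau^2m_{j,\tau}\le\tfrac43a_j^{-2}L_{\mathcal J_j}A_j.\tag{6}$$

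*The cells.* In round $\tau$ the decoder uses zero for the inactive stages. These form a final segment of $\{0,\dots,J-1\}$, so by the definition of $H_j$ their total squared norm is less than $\tau^2$. The active stages have total squared error at most $\tau^2$. The decoder thus obtains an estimate $\hat\sigma_\tau(y)$ within $2\tau$ of $\sigma(y)$.

Put $y$ in the cell of the largest level $\tau$ with $\hat\sigma_\tau(y)\ge3\tau$, or in $Y_1$ if there is none. In both cases $\sigma(y)\ge\tau$. If $\tau$ is not the top level, the test failed at $2\tau$, so $\sigma(y)<6\tau+4\tau$. At the top level, $\sigma\le\sqrt{3s}\le10\tau$.

*The cost.* Up to a factor $\frac43$, the sum in (3) is at most the total cost when round $\tau$ is weighted by $\tau^2$. There are four contributions.

- The activity bits contribute at most $CsJ\le Cs\log N$.
- The sets $V_j$ contribute at most $\sum_{j<J}H_j2^j\log N\le8s\log N$, by (4).
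- The stop symbols contribute at most $Cs(J+1)Mr\cdot M^{-2}\le C\epsilon^2r$.
- One correction costs at most $(2b+1)\log5+2\log M\le Cb\log(2/\epsilon)$. By (5) and (6), all corrections contribute at most
$$Cb\log\frac2\epsilon\Big(\frac sb\log N+ns^{1-\frac1{2n}}\sum_{j<J}(j+1)^32^{-j/2}w_j\Big)\le CB\log\frac2\epsilon.$$

Since $r\ge\epsilon^{-5}B$, the total is at most $C\epsilon^2r$. ∎

#### B.2.3 Sampling Within the Cells

**Lemma 6.** *Fix $Y$ satisfying (2). Let $(\delta_y)_{y\in Y}$ be independent Bernoulli variables of mean $\rho=1/M$. Then*
$$\mathbb E_\delta\sup_{\text{targets}}\Big|\sum_y\delta_yp(y)^2-r\Big|\le C\epsilon r.$$

*Proof.* Fix a sign $\varsigma\in\{\pm1\}$, and put
$$\eta=10^{-5}\epsilon,\qquad\kappa=\epsilon\eta,\qquad\beta=\log(4/\kappa),\qquad L=L_{\mathcal I},\qquad\Lambda(h)=\log(1-\rho+\rho e^h).$$
The function $\Lambda$ is increasing and convex. Let $\mu$ be the distribution on $\mathbb Z$ proportional to $e^{-\beta m^2}$. Its normalizing constant is at most $1+\kappa$, so $\log(1/\mu(m))\le\beta m^2+\kappa$. The assumption on $r$ gives
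$$\beta Ls/\epsilon^2\le C\epsilon^2r.\tag{7}$$

*Step 1: random variables that do not depend on the target.* Given $\delta$, a *transcript of level $\tau$* begins with a level-$\tau$ message from Lemma 5. It continues with a run of one scalar predictor from Lemma 1, with $\mathcal J=\mathcal I$. The run visits the specified cells from the highest level down, and each cell in the order of $Y$. At a point $y$ whose cell has level $\tau_y$, it does the following.

1. It records the current prediction $g_y$ at $y$.
2. It reads a bit $\delta'_y$ from the transcript.
3. If $\delta_y\vee\delta'_y=1$, it reads an integer $m_y$ and applies the correction $(y,\epsilon\tau_ym_y)$.

The weight $\pi(\omega\mid\delta)$ of a transcript $\omega$ is the product of the weight of its message, the Bernoulli$(\rho)$ probabilities of its bits, and the $\mu$-probabilities of its integers. Define
$$h_y=\eta\Big((\varsigma+\epsilon)\frac{g_y^2}{\tau_y^2}+6\epsilon\Big),\qquad X_\tau=\sum_{y\in Y_\tau}\big(\delta_yh_y-\Lambda(h_y)\big),\qquad\mathcal W_\tau(\delta)=\sum_\omega\pi(\omega\mid\delta)e^{X_\tau}.$$

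For a fixed message, generate $\delta_y,\delta'_y,m_y$ from these distributions in the order of the run. Then $h_y$ is determined before $\delta_y$ is drawn, so each factor $e^{\delta_yh_y-\Lambda(h_y)}$ has conditional mean one. Summing over messages gives
$$\mathbb E_\delta\mathcal W_\tau\le1.\tag{8}$$

*Step 2: a random transcript for each target.* Now fix $\delta$ and a target, and use its messages from Lemma 5. At $y$, let $u_y$ be $p(y)-g_y$ rounded toward zero to a multiple of $\epsilon\tau_y$, and let $\phi_y=u_y^2/\tau_y^2$. Draw $\delta'_y$ with conditional mean
$$\rho_y=\frac{\rho e^{\phi_y}}{1-\rho+\rho e^{\phi_y}},$$
and take $m_y=u_y/(\epsilon\tau_y)$ when an integer is needed. This defines a random run through all of $Y$, whose initial parts are transcripts of all levels. Write $\mathbb E'$ for expectation over the bits $\delta'$.

Rounding toward zero gives $(p(y)-g_y)u_y\ge u_y^2$. Also, $u_y$ is determined before $\delta'_y$ is drawn. So Lemma 1 yields
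$$\sum_y(\delta_y\vee\delta'_y)u_y^2\le Ls,\qquad\mathbb E'\sum_y\rho_yu_y^2\le Ls.\tag{9}$$
The relative entropy of Bernoulli$(\rho_y)$ with respect to Bernoulli$(\rho)$ is $\rho_y\phi_y-\Lambda(\phi_y)$. This quantity and $\Lambda(\phi_y)$ are both nonnegative, so both are at most $\rho_y\phi_y$.

Let $Q_\tau$ be the law of the level-$\tau$ transcript, and let $I_\tau=\mathbb E'\log\big(Q_\tau(\omega)/\pi(\omega\mid\delta)\big)$. By Jensen's inequality,
$$\mathbb E'X_\tau\le\log\mathcal W_\tau+I_\tau\le\mathcal W_\tau+I_\tau.\tag{10}$$
By the chain rule,
$$I_\tau\le\log\frac1{\pi_\tau(\omega_\tau)}+\mathbb E'\sum_{y:\,\tau_y\ge\tau}\Big(\rho_y\phi_y+(\delta_y\vee\delta'_y)\big(\beta\phi_y/\epsilon^2+\kappa\big)\Big).$$
Separating the cases $\phi_y\le1$ and $\phi_y>1$ shows that $\rho_y\le e\rho+\rho_y\phi_y$. Since $\tau_y^2\le\psi(y)$, equations (2) and (9) give $\mathbb E'\sum_y\delta'_y\tau_y^2\le Cr$. Multiply the bound on $I_\tau$ by $\tau^2/\eta$ and sum over the levels. Using (3), (7) and (9), we get
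$$\frac1\eta\sum_\tau\tau^2I_\tau\le C\epsilon r+2\epsilon\sum_y\delta_y\tau_y^2.\tag{11}$$

*Step 3: pointwise comparisons.* In this step we drop the index $y$, except in $\rho_y$. Since $(p-g)^2\le2u^2+2\epsilon^2\tau^2$,
$$|p^2-g^2|\le\epsilon\min\{p^2,g^2\}+\frac2\epsilon(p-g)^2\le\epsilon\min\{p^2,g^2\}+4\epsilon\tau^2+\frac{4u^2}\epsilon.$$
One consequence is
$$\varsigma p^2\le\frac{\tau^2h}\eta-2\epsilon\tau^2+\frac{4u^2}\epsilon.\tag{12}$$
Another, using $8\eta/\epsilon\le\frac12$, is
$$h\le\bar h+\frac\phi2,\qquad\text{where }\ \bar h=\eta\Big((\varsigma+3\epsilon)\frac{p^2}{\tau^2}+14\epsilon\Big).$$
Convexity and $\Lambda(a)\le\rho(e^a-1)$ now give
$$\Lambda(h)\le\tfrac12\Lambda(2\bar h)+\tfrac12\Lambda(\phi)\le\rho\big(\bar h+\bar h^2e^{2|\bar h|}\big)+\tfrac12\rho_y\phi.$$
By (3), $|\bar h|\le250\eta(1+p^2/\sigma^2)$. Since $500\eta<1/32$, it follows that $\tau^2\bar h^2e^{2|\bar h|}\le C\eta^2\psi$. With (1), we conclude that
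$$\frac{\tau^2}\eta\Lambda(h)\le\rho\big(\varsigma p^2+C\epsilon\psi\big)+\frac{\rho_yu^2}{2\eta}.\tag{13}$$

*Step 4: summation.* Multiply (12) by $\delta_y$, sum over $y$, and take $\mathbb E'$. By (9) and the definition of $X_\tau$,
$$\varsigma\sum_y\delta_yp(y)^2\le\frac1\eta\sum_\tau\tau^2\,\mathbb E'X_\tau+\mathbb E'\sum_y\frac{\tau_y^2}\eta\Lambda(h_y)-2\epsilon\sum_y\delta_y\tau_y^2+\frac{4Ls}\epsilon.$$
Bound the first term by (10) and (11), which cancels the negative term. By (13), (2), (9) and (7), the second term is at most $\varsigma r+C\epsilon r$. The last term is at most $C\epsilon r$ by (7). Hence
$$\varsigma\Big(\sum_y\delta_yp(y)^2-r\Big)\le C\epsilon r+\frac1\eta\sum_\tau\tau^2\mathcal W_\tau(\delta).$$
The right side is nonnegative and does not depend on the target. By (8), its expectation is at most $C\epsilon r+4s/(3\eta)\le C\epsilon r$. Adding the bounds for the two signs proves the lemma. ∎

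#### B.2.4 The Upper Bounds

**Proof of Theorem 2.** For independent uniform points $x_1,x_2,\dots$, let
$$\mathcal E(m)=\mathbb E\sup_{\text{targets}}\Big|\sum_{i\le m}\big(p(x_i)^2-1\big)\Big|.$$
The summands are centered, so $\mathcal E$ is nondecreasing by Jensen's inequality.

Draw $Y$ and $\delta$ independently, and let $R=\sum_y\delta_y$. This binomial variable has integer mean $r$, so $r$ is a median. Given $\delta$, the selected points are independent and uniform. Therefore
$$\tfrac12\mathcal E(r)\le\mathbb E\,\mathcal E(R)=\mathbb E\sup_{\text{targets}}\Big|\sum_y\delta_y\big(p(y)^2-1\big)\Big|.$$
If $Y$ satisfies (2), Lemma 6 bounds the conditional expectation by $C\epsilon r+\mathbb E|R-r|\le C\epsilon r+\sqrt r$. Otherwise it is at most $sr$, and by Lemma 4 this case has probability at most $\epsilon/s$. So $\mathcal E(r)\le C\epsilon r$.

Finally, $|p^2-1|\le s$ and $\operatorname{Var}(p^2)\le s\,\mathbb Ep^2=s$. Fact 2 with $t=\epsilon^2r/s$ shows that the matrix is $(s,C\epsilon)$-RIP with probability at least $1-\exp(-\epsilon^2r/s)$. Replace $\epsilon$ by $\epsilon/C$. ∎

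**Proof of Theorem 1.** Block $j$ of $T_{(n)}$, divided by $\sqrt{r_j}$, is the matrix of Theorem 2 on $k_j$ variables. It has $N_j\le(eK/n)^n$ columns and $r_j\ge rs_{n,j}/(2s_n)$ rows. For every $s\ge1$,
$$s^{-1/(2n)}\log(2s)\le\log2+\min\{n,\log s\}.$$
So Theorem 2 applies with $s=\min\{2s_{n,j},N_j\}$ and $\epsilon=1/4$. The normalized block is thus $(2s_{n,j},1/4)$-RIP except with probability $\exp(-cr/s_n)$. A union bound over $j$ and Fact 1 give part 2. The linear program in part 1 separates over the blocks, so part 1 follows by taking $\zeta=0$. ∎

#### B.2.5 The Lower Bound

**Proof of Theorem 3.** Let $k=\lfloor\log_2s\rfloor+1$ and $g=\lfloor K/(2n)\rfloor$. Then $2^{k-1}\le s<2^k$ and $k\le n/3$. Arrange $2ng$ of the attribute values into $n$ groups, each consisting of $g$ disjoint pairs. A *system* is a choice of one pair from each group.

Identify subsets of $[K]$ with vectors in $\mathbb F_2^K$. Call a $k$-dimensional subspace $V$ *admissible* if, for some system, all its vectors are unions of pairs of that system. Fix a basis $\xi_1,\dots,\xi_k$ for each admissible $V$, and let
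$$\Omega_V=\{x:\chi_{\xi_1}(x)=\dots=\chi_{\xi_k}(x)=-1\}.$$
This set has measure $2^{-k}$.

*A missed set gives two graphs.* Suppose that no row of $W$ lies in $\Omega_V$. Let $\alpha_0$ contain one value from each pair of the system. Then the polynomial
$$\chi_{\alpha_0}\prod_{t=1}^k(1-\chi_{\xi_t})$$
vanishes at every row. Its monomials are indexed by $\alpha_0+V$, so they are distinct and have degree exactly $n$. Half have coefficient $+1$ and half have coefficient $-1$.

For each monomial, take a path on $n$ vertices labeled by its $n$ values. Let $G_+$ and $G_-$ be the disjoint unions of the paths of each sign. Each path has exactly two walks of length $n$ without repeated values. So $G_+$ and $G_-$ have different $2^{k-1}$-sparse statistics and the same $f_{(n)}$.

*Second moment.* Suppose we have a distribution on admissible subspaces and a number $H\ge\frac n3\log2$ such that independent draws satisfy
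$$\Pr[\dim(V\cap V')\ge j]\le e^{-Hj}\qquad(j\ge1).\tag{14}$$
Assume $r\le2^kkH/64$. Let $X=X(W)$ be the probability, over $V$, that no row lies in $\Omega_V$. Then $\mathbb EX=(1-2^{-k})^r$.

If $\dim(V\cap V')=j$, the set $\Omega_V\cap\Omega_{V'}$ has measure at most $2^{j-2k}$. The probability that the rows miss both sets, divided by $(\mathbb EX)^2$, is then at most
$$\Big(1+\frac{(2^j-1)4^{-k}}{(1-2^{-k})^2}\Big)^r\le\exp\Big(\frac{4rj}{k2^k}\Big)\le e^{Hj/16}.$$
Here we used $2^j-1\le j2^k/k$ for $0\le j\le k$. By Chebyshev's inequality and the convexity bound $e^{a/16}-1\le\frac18e^{a/2}$ for $a\ge0$,
$$\Pr[X=0]\le\sum_{j\ge1}e^{-Hj}\big(e^{Hj/16}-1\big)\le\frac18\sum_{j\ge1}e^{-Hj/2}\le\frac12e^{-H/2}\le2^{-n/6-1}.$$
The third inequality uses $H\ge\log2$, which holds because $n\ge3$.

*Choice of the distribution.* If $g<2^k$, fix a system and take a uniform $k$-dimensional subspace of the $n$-dimensional span of its pairs. A given $V$ has at most $2^{jk}$ subspaces of dimension $j$, and each lies in $V'$ with probability at most $2^{-j(n-k)}$. So (14) holds with $H=\frac n3\log2$.

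If $g\ge2^k$, divide the groups into $k$ blocks of at least $\lfloor n/k\rfloor$ groups each. Choose a uniform system, and let $V$ be spanned by the $k$ unions of the chosen pairs within the blocks. Then $\dim(V\cap V')$ is the number of blocks on which the two systems agree. Since $k\le g$ and $\lfloor n/k\rfloor-1\ge n/(2k)$,
$$\Pr[\dim(V\cap V')\ge j]\le\big(kg^{-\lfloor n/k\rfloor}\big)^j\le g^{-jn/(2k)}.$$
So (14) holds with $H=\frac n{2k}\log g\ge\frac n2\log2$.

In both cases $kH\ge\frac n6\log(2^kg)$. Also $Ks/n\le4\cdot2^kg\le(2^kg)^3$ and $2^k>s$. Hence $2^kkH/64\ge c\,ns\log(Ks/n)$, which completes the proof. ∎

### B.3 Prediction Power

**Proof of Theorem 4.** The dimension bound in Theorem 1 is nondecreasing in $n$ for $n\le K$. Apply that theorem for $n=1,\dots,T$ with $s_{n,j}=s^{(j)}$, and take a union bound. On the resulting event, the linear programs define one map $\mathcal R$ with $\mathcal R(f_G)=c_{[T]}$ for every graph that meets the sparsity bounds. The predictor $g_f=g_c\circ\mathcal R$ agrees with $g_c$ on all these graphs, so the two risks are equal. ∎
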